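# THE CONES ATTAINING THE CARATHÉODORY BOUND ON THE BARRIER PARAMETER, AND UNIQUENESS OF OPTIMAL BARRIERS FOR HOMOGENEOUS CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal barrier parameter $\vartheta(K)$ of a regular convex cone $K$ is at least the least number $\kappa(K)$ of extreme vectors that add up to an interior point. We show that equality holds if and only if $K$ is a rank-one generated hyperbolicity cone. No algebraic or group structure is assumed. The main step proves that a homogeneous polynomial is hyperbolic whenever it is positive inside a regular cone, vanishes on the boundary, and is affine in the direction of every extreme ray. It follows that a regular cone is symmetric if and only if $\vartheta(K)=\kappa(K)=\kappa(K^*)$. We also show that the optimal barrier is unique, up to an additive constant, for homogeneous cones, for rank-one generated hyperbolicity cones, and for their duals. Hence Chua's theorem on the analyticity of central paths for strictly feasible, strictly complementary homogeneous cone programs holds for every optimal barrier.

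## 1. Introduction

The starting point of this paper is a theorem of Chua [2, Theorem 12] on homogeneous cone programming: under strict complementarity, the central path is analytic up to and including its limit. The theorem concerns one particular barrier, which is singled out in [2] as the only optimal one known. This raises two questions.

1. Does a homogeneous cone have any other optimal barrier?
2. Can the optimality of a barrier, by itself, force algebraic structure on the barrier and on the cone?

The optimal barrier in question is due to Güler and Tunçel [8]. They proved that the optimal barrier parameter $\vartheta(K)$ of a homogeneous cone $K$ is its rank. They also bounded the parameter from below by the Carathéodory number, and showed that this bound is tight for symmetric cones. For an arbitrary regular cone the bound takes the form

$$\vartheta(K)\ge\kappa(K), \tag{CB}$$

where $\kappa(K)$ is the least number of extreme vectors of $K$ whose sum is an interior point.

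Several partial converses have been studied. Tunçel and Xu [20] showed that a cone, even a self-dual one, need not be homogeneous when all of its interior points have the same Carathéodory number. For logarithmically homogeneous barriers, the parameter 2 is known to occur only for second-order cones (see [12]). Among cones that are *assumed to be homogeneous*, Chua [3] recently characterized those whose rank equals their Carathéodory number. He deduced that such a cone is self-dual if and only if this equality holds for both the cone and its dual. Gouveia, Ito and Lourenço [6] compared the rank of a homogeneous cone with the degrees of its hyperbolic polynomials. On the side of barriers, the classification in [9] applies to those assumed to be self-scaled. As far as we know, the case of equality in (CB) has not been determined for general cones.

We determine it in Section 2. Equality holds in (CB) if and only if $K$ is a rank-one generated hyperbolicity cone in the sense of Ito and Lourenço [14] (Theorem 9). Besides the symmetric cones, this class contains the cones of positive semidefinite Hankel matrices and of positive semidefinite matrices with a chordal sparsity pattern (see [11]). We then deduce that

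$$K\text{ is symmetric}\iff\vartheta(K)=\kappa(K)=\kappa(K^*)$$

for every regular cone (Theorem 10). Thus homogeneity, which is a hypothesis in [3], becomes part of the conclusion.

The proof first extracts a polynomial from a sequence of nearly optimal barriers. The main work is to show that this polynomial is hyperbolic (Theorem 8). The difficulty is that convexity controls only the real zeros on the boundary of $K$, while hyperbolicity concerns all real zeros.

In Section 3 we answer the first question in the negative, by a short argument, and apply the answer to central paths. We do not address the question on superlinear convergence that is also posed in [2].

**Notations and conventions.** Throughout, $\mathbb E$ is a Euclidean space of dimension $d\ge1$, with norm $|\cdot|$.

A convex cone $K\subset\mathbb E$ is *regular* if it is closed, contains no line, and has nonempty interior. Its interior, boundary and closed dual cone are denoted by $\operatorname{int}K$, $\operatorname{bd}K$ and $K^*$. An *extreme vector* is a nonzero point on an extreme ray. The largest number of nonzero faces in a chain of faces of $K$ is denoted by $\ell(K)$.

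A regular cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product.

For $x\in\operatorname{int}K$ and $p\in K\setminus\{0\}$, we write

$$a_p(x)=\max\{t:x-tp\in K\}.$$

The function $a_p$ is positive and concave, hence continuous, on $\operatorname{int}K$.

The derivative in the direction $u$ is denoted by $\partial_u$. A polynomial $P$ is *affine along* $u$ if $\partial_u^2P$ is the zero polynomial.

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at every boundary point and satisfies

$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad |F'(x)h|\le\sqrt\nu\,\|h\|_x,$$

where $\|h\|_x^2=F''(x)[h,h]$. The infimum of all such $\nu$ is $\vartheta(K)$, and a $\vartheta(K)$-barrier is *optimal*. We assume neither that barriers are logarithmically homogeneous nor that the infimum is attained.

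## 2. Cones Attaining the Carathéodory Bound

### 2.1. Lower Bounds on the Barrier Parameter

Let $F$ be a $\nu$-barrier for a regular cone $K$, and let $x\in\operatorname{int}K$. We use the following standard facts [16, Sections 2.1 and 2.3]. The Hessian $F''(x)$ is positive definite, and

$$\|h\|_x<1\ \Longrightarrow\ x+h\in\operatorname{int}K, \tag{2.1}$$

$$\|p\|_x\le-F'(x)p\quad\text{for all }p\in K, \tag{2.2}$$

$$-F'(x)x\le\nu. \tag{2.3}$$

From (2.1) and (2.2) we get

$$-F'(x)p\ge1/a_p(x)\quad\text{for all }p\in K\setminus\{0\}. \tag{2.4}$$

Summing (2.4) over a decomposition of $x$ is the classical way to bound $\nu$ from below [15, Theorem 4.3.1]. We apply it to a chain of faces.

**Lemma 1.** *Every regular cone satisfies $\ell(K)\le\vartheta(K)$.*

*Proof.* Let $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_\ell=K$ be faces, and let $\varepsilon>0$. Pick $p_i\in G_i\setminus G_{i-1}$, with $p_\ell\in\operatorname{int}K$. The point

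$$u_i=p_1+\dots+p_{i-1}-\varepsilon p_i$$

lies outside $K$, for otherwise $u_i+\varepsilon p_i\in G_{i-1}$ would force $p_i\in G_{i-1}$. By scaling down $p_2,p_3,\dots$ in turn, we may assume that $\sum_{j>i}|p_j|<\operatorname{dist}(u_i,K)$ for every $i$.

The interior point $x=\sum_ip_i$ then satisfies $x-(1+\varepsilon)p_i\notin K$, so $a_{p_i}(x)<1+\varepsilon$. By (2.3) and (2.4), every $\nu$-barrier has $\nu\ge\ell/(1+\varepsilon)$. □

The next lemma is the bound of Ito and Lourenço [13].

**Lemma 2.** *Every point of a regular cone $K$ is a sum of at most $\ell(K)$ extreme vectors. Every boundary point is a sum of at most $\ell(K)-1$ extreme vectors.*

*Proof.* Given $x\ne0$, take an extreme vector of the minimal face containing $x$, and subtract from $x$ the largest multiple of it that leaves the difference in $K$. The difference has a strictly smaller minimal face. Repeating this produces a chain of faces, which omits $K$ when $x\in\operatorname{bd}K$. □

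Thus

$$\kappa(K)\le\ell(K)\le\vartheta(K), \tag{2.5}$$

which contains (CB).

### 2.2. From Barriers to Polynomials

**Definition 3.** A *rank-one pair of degree $r\ge1$* consists of a regular cone $K$ and a real homogeneous polynomial $P$ of degree $r$ that is positive on $\operatorname{int}K$, zero on $\operatorname{bd}K$, and affine along every extreme vector of $K$.

A multi-affine polynomial in $k$ variables has degree at most $k$. So, for every homogeneous polynomial $P$ of degree $r$,

$$P\text{ affine along }q_1,\dots,q_k,\ \ k<r\quad\Longrightarrow\quad P=0\text{ on }\operatorname{span}\{q_1,\dots,q_k\}. \tag{2.6}$$

**Lemma 4.** *If a regular cone satisfies $\vartheta(K)=\kappa(K)=r$, then it belongs to a rank-one pair $(K,P)$ of degree $r$. Moreover, every $r$-barrier $F$ for $K$ differs from $-\log P$ by a constant, and satisfies*

$$-F'(x)p=1/a_p(x)\quad\text{for all }x\in\operatorname{int}K\text{ and all extreme vectors }p. \tag{2.7}$$

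*Proof.* Let $x\in\operatorname{int}K$, let $p$ be an extreme vector, and put $p_1=a_p(x)p$. By (2.5) we have $\ell(K)=r$. By Lemma 2, the boundary point $x-p_1$ is a sum of at most $r-1$ extreme vectors. Since $\kappa(K)=r$, there are exactly $r-1$ of them, say $p_2,\dots,p_r$. For the same reason, no sum of $r-1$ extreme vectors is interior. Hence

$$x=p_1+\dots+p_r,\qquad x-p_i\in\operatorname{bd}K\quad(i=1,\dots,r), \tag{2.8}$$

and so $a_{p_i}(x)=1$ for every $i$.

For any $\nu$-barrier $F$, the $r$ numbers $-F'(x)p_i$ are therefore at least 1, and their sum is at most $\nu$. This gives

$$\frac1{a_p(x)}\le-F'(x)p\le\frac{1+\nu-r}{a_p(x)},\qquad r\le-F'(x)x\le\nu. \tag{2.9}$$

Take $\nu_j$-barriers $F_j$ with $\nu_j\to r$, all vanishing at one fixed interior point. The extreme vectors span $\mathbb E$, so (2.9) shows that the gradients $F_j'$ converge locally uniformly. Hence $F_j$ converges to a $C^1$ function $F_\infty$ that satisfies (2.7) and $-F_\infty'(x)x=r$. By (2.9), every $r$-barrier has the same gradient as $F_\infty$.

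Put $P=\exp(-F_\infty)$. Since $a_p(x+tp)=a_p(x)+t$, integrating (2.7) gives

$$P(x+tp)=P(x)\bigl(1+t/a_p(x)\bigr)\quad\text{for }t>-a_p(x).$$

In a basis of extreme vectors, $P$ is thus affine in each coordinate on every open box in $\operatorname{int}K$. So it is a polynomial on each box and, by connectedness, a single polynomial on $\operatorname{int}K$.

This polynomial is positive on $\operatorname{int}K$ and affine along every extreme vector. It is homogeneous of degree $r$ because $P'(x)x=rP(x)$. It vanishes on $\operatorname{bd}K$ by Lemma 2 and (2.6). □

### 2.3. Hyperbolicity of Rank-One Pairs

A real homogeneous polynomial $P$ is *hyperbolic* in the direction $e$ if $P(e)\ne0$ and $t\mapsto P(x+te)$ has only real zeros for every $x\in\mathbb E$. Equivalently, $P(x+\mathrm ie)\ne0$ for all $x\in\mathbb E$. We normalize so that $P(e)>0$.

The *hyperbolicity cone* of $P$ is the closure of the component of $\{P\ne0\}$ that contains $e$. It is convex [5]. If it is regular and $P$ has degree $r$, then $-\log P$ is a logarithmically homogeneous $r$-barrier for it [7, Section 4].

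We also use two facts from real algebraic geometry [1]. Every nonempty semialgebraic set has a point near which it is an embedded smooth submanifold. The common real zeros of two coprime polynomials on $\mathbb E$ form a set of dimension at most $d-2$.

In Lemmas 5–7, $(K,P)$ is a rank-one pair of degree $r\ge2$, and

$$V=\{q\in K\setminus\{0\}:P\text{ is affine along }q\}.$$

The set $V\cup\{0\}$ is a closed, generally nonconvex, cone. Every point of $K$ is a sum of elements of $V$, so $V$ spans $\mathbb E$. Since $\operatorname{int}K$ is a component of $\{P\ne0\}$, both $K$ and $V$ are semialgebraic.

**Lemma 5.** *Let $x\in\operatorname{int}K$.*

1. *$P$ is not affine on any two-dimensional affine plane through $x$.*
2. *$\partial_qP(x)>0$ for all $q\in V$.*
3. *$\partial_p\partial_qP(x)>0$ for all linearly independent $p,q\in V$.*

*Proof.* If (1) failed, then $P$ would be a positive constant on some line through $x$. This line would miss $\operatorname{bd}K$ and so lie in $K$, which is impossible.

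For (2), the affine function $t\mapsto P(x+tq)$ is positive at $0$ and vanishes at $-a_q(x)$.

For (3), write $P(x+sp+tq)=c_0+c_1s+c_2t+c_3st$. Positivity for $s,t\ge0$ gives $c_3\ge0$, and (1) gives $c_3\ne0$. □

We shall argue by induction on the degree, passing to a tangent cone of $K$. The point of tangency must be chosen with care. Fix $p\in V$ near which $V$ is a smooth submanifold, and let $H$ be the tangent space of $V$ at $p$. Then $p\in H$. Put

$$Q=\partial_pP,\qquad T=\operatorname{cl}(K+\mathbb Rp).$$

Given $h\in H$, take a smooth curve $q(s)$ in $V$ with $q(0)=p$ and $q'(0)=h$, and let $w=q''(0)$. Then

$$h=\lim_{s\downarrow0}\frac{q(s)-p}{s}\in T,\qquad w=\lim_{s\to0}\frac{q(s)+q(-s)-2p}{s^2}\in T.$$

In particular $H\subseteq T$. Differentiating the identity $\partial_{q(s)}^2P=0$ once and twice at $s=0$ gives the following polynomial identities:

$$\text{for each }h\in H,\qquad\partial_hQ=0\quad\text{and}\quad\partial_h^2P=-\partial_wQ\ \text{ for some }w\in T. \tag{2.10}$$

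Thus $Q$ is a polynomial on $\mathbb E/H$. Moreover $\partial_h^3P=-\partial_w\partial_hQ=0$, so $P$ has degree at most two on every coset of $H$. Let $\pi:\mathbb E\to\mathbb E/H$ be the quotient map.

**Lemma 6.** *$(\pi(T),Q)$ is a rank-one pair of degree $r-1$, and every extreme vector of $\pi(T)$ lies in the closure of $\pi(V)$.*

*Proof.* We have $\operatorname{int}T=\operatorname{int}K+\mathbb Rp$, so $Q>0$ on $\operatorname{int}T$ by Lemma 5(2).

Suppose that $Q(y)>0$ at some $y\in\operatorname{bd}T$, and take $e\in\operatorname{int}K$. Then $Q$ has a positive minimum on the segment $[y,e]$. For large $t$, the value $P(z+tp)=P(z)+tQ(z)$ is therefore positive for all $z\in[y,e]$. The segment from $e+tp$ to $y+tp$ then misses $\operatorname{bd}K$, so $y+tp\in\operatorname{int}K$. This gives $y\in\operatorname{int}T$, a contradiction. Hence $Q=0$ on $\operatorname{bd}T$.

Next we show that $\pi(T)$ contains no line. Fix a ball $\Omega\subset\operatorname{int}K$, and define

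$$B(u,v)=\int_\Omega\partial_u\partial_vP(x)\,dx,\qquad\lambda(u)=B(p,u).$$

By (2.10), $\lambda$ vanishes on $H$. By Lemma 5(3), it is positive on $V\setminus\mathbb Rp$. The same lemma gives $\partial_uQ\ge0$ on $\operatorname{int}K$ for $u\in V$, and hence for all $u\in T$.

Let $h\in H\setminus\mathbb Rp$. By (2.10), $\partial_h^2P\le0$ on $\Omega$. Also $\partial_h^2P$ is not the zero polynomial, since otherwise $P$ would be affine on all planes parallel to $\operatorname{span}\{p,h\}$, contrary to Lemma 5(1). Therefore

$$B(h,h)<0\quad\text{for all }h\in H\setminus\mathbb Rp. \tag{2.11}$$

We claim that there is a constant $C$ such that

$$\operatorname{dist}(q,H)\le C\lambda(q)\quad\text{for all }q\in T. \tag{2.12}$$

Choose a linear functional $\tau$ that is positive on $K\setminus\{0\}$ and has $\tau(p)=1$. The set $V_1=V\cap\{\tau=1\}$ is compact. Let $q=p+u\in V_1$ be close to $p$. Since $V$ is smooth at $p$, we have $u=h+O(|u|^2)$ with $h\in H$. After subtracting $\tau(h)p=O(|u|^2)$ from $h$, we may assume that $\tau(h)=0$. From $B(q,q)=B(p,p)=0$ and (2.11) we obtain

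$$2\lambda(q)=-B(u,u)\ge c|u|^2$$

for some fixed $c>0$. As $\operatorname{dist}(q,H)=O(|u|^2)$, this proves (2.12) on a neighborhood of $p$ in $V_1$. On the rest of $V_1$, the functional $\lambda$ is bounded away from zero. So (2.12) holds on $V_1$. It extends to $K$ by sublinearity of the distance, to $K+\mathbb Rp$ because $p\in H$, and to $T$ by continuity.

The cone $\pi(T)$ is closed because $T$ is closed and $T+H=T$. By (2.12), $\lambda$ is positive on $\pi(T)\setminus\{0\}$. So $\pi(T)$ is a regular cone in $\mathbb E/H$, and this space is nonzero because $Q$ is not constant.

Finally, let $W$ be the closure of $\{\pi(q)/\lambda(q):q\in V\setminus\mathbb Rp\}$. It is compact by (2.12), and $\lambda=1$ on $W$. The convex cone generated by $W$ is therefore closed. It lies between $\pi(K)$ and $\pi(T)=\operatorname{cl}\pi(K)$, so it equals $\pi(T)$. Hence every extreme vector of $\pi(T)$ is a positive multiple of a point of $W$, and lies in the closure of $\pi(V)$. Since $\partial_q^2Q=\partial_p\partial_q^2P=0$ for $q\in V$, the polynomial $Q$ is affine along all such vectors. □

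The next lemma carries information from $\operatorname{bd}T$ to the other real zeros of $Q$.

**Lemma 7.** *Suppose that $Q$ is hyperbolic with hyperbolicity cone $\pi(T)$. Then $Q$ is square-free, and there is an algebraic set $N\subset\mathbb E$ of dimension at most $d-2$ with the following property. For every $y\in\mathbb E\setminus N$ with $Q(y)=0$, there is $w\in T$ such that*

$$2P(y)=-\partial_wQ(y). \tag{2.13}$$

*Proof.* Fix a basis $h_1,\dots,h_m$ of $H$, and define the polynomial matrices

$$b=(\partial_{h_i}P)_i,\qquad A=(\partial_{h_i}\partial_{h_j}P)_{i,j},\qquad M=\begin{bmatrix}2P&b^T\\ b&A\end{bmatrix}.$$

We first observe that (2.13) follows from

$$\operatorname{rank}M(y)=\operatorname{rank}A(y). \tag{2.14}$$

Indeed, (2.14) makes the first column of $M(y)$ a combination of the others. So $b(y)=A(y)\xi$ and $2P(y)=\xi^TA(y)\xi$ for some $\xi\in\mathbb R^m$. With $h=\sum_i\xi_ih_i$ this reads $2P(y)=\partial_h^2P(y)$, and (2.10) gives (2.13).

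We now establish (2.14) on a dense subset of $\operatorname{bd}T$. Let $\Sigma$ be the set of sums of at most $r-2$ elements of $V$, including the empty sum. If $x\in\Sigma$ and $q\in V$, then $P$ vanishes on $x+\mathbb Rq$ by (2.6). Since $V$ spans $\mathbb E$, we get

$$P(x)=0\quad\text{and}\quad P'(x)=0\qquad\text{for all }x\in\Sigma.$$

In particular $Q(x)=0$, so $\Sigma+H\subseteq\operatorname{bd}T$. As $P$ has degree at most two on $x+H$, the point $y=x+\sum_i\xi_ih_i$ satisfies

$$A(y)=A(x),\qquad b(y)=A(x)\xi,\qquad 2P(y)=\xi^TA(x)\xi.$$

Thus (2.14) holds on $\Sigma+H$.

By hypothesis, $-\log Q$ is an $(r-1)$-barrier for $\pi(T)$. By Lemmas 1 and 2, every boundary point of $\pi(T)$ is a sum of at most $r-2$ extreme vectors. By Lemma 6, it is then a limit of points of $\pi(\Sigma)$. Hence $\Sigma+H$ is dense in $\operatorname{bd}T$.

Let $R$ be an irreducible real factor of $Q$. Choose $q\in V$ with $\partial_qR\ne0$. In coordinates having $q$ as a basis vector, $Q$ has degree at most one in the corresponding variable. Therefore $R$ has degree one in this variable, and $Q/R$ does not depend on it. In particular $R$ does not divide $Q/R$, which shows that $Q$ is square-free.

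Since $\partial_qQ\ne0$, we have $q\notin H$, and so $-q\notin T$. Every line $x+\mathbb Rq$ with $x\in\operatorname{int}T$ therefore meets $\operatorname{bd}T$. On such a line $Q/R$ is a nonzero constant. Hence $R$ vanishes on

$$U=\operatorname{bd}T\cap(\operatorname{int}T+\mathbb Rq).$$

This is a nonempty relatively open subset of $\operatorname{bd}T$, and has dimension $d-1$. Consequently every polynomial that vanishes on $U$ is divisible by $R$.

Let $k$ be the largest order of a minor of $A$ that is not divisible by $R$, and let $D_R$ be such a minor. We allow $k=0$ with $D_R=1$. Then $\operatorname{rank}A\le k$ on $U$. Since (2.14) holds on a dense subset of $U$, all minors of $M$ of order $k+1$ vanish on $U$, and so they are divisible by $R$. At every real zero $y$ of $R$ with $D_R(y)\ne0$, we now have

$$k\le\operatorname{rank}A(y)\le\operatorname{rank}M(y)\le k,$$

which is (2.14). The lemma follows with $N=\bigcup_R\{R=D_R=0\}$. □

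**Theorem 8.** *If $(K,P)$ is a rank-one pair, then $P$ is hyperbolic in every direction $e\in\operatorname{int}K$, and $K$ is its hyperbolicity cone.*

*Proof.* Since $\operatorname{int}K$ is a component of $\{P\ne0\}$, it suffices to show that $P(x+\mathrm ie)\ne0$ for all $x\in\mathbb E$ and $e\in\operatorname{int}K$. We use induction on the degree $r$. For $r=1$, the imaginary part of $P(x+\mathrm ie)$ is $P(e)>0$.

Let $r\ge2$, and fix $e\in\operatorname{int}K$. By Lemma 6 and the induction hypothesis, $Q$ has no zero in $\mathbb E+\mathrm i\operatorname{int}T$. So Lemma 7 applies.

We need the following standard sign property. If $y\in\mathbb E$, $Q(y)=0$ and $\partial_eQ(y)\ne0$, then

$$\partial_wQ(y)/\partial_eQ(y)\ge0\quad\text{for all }w\in T. \tag{2.15}$$

To see this, let $w\in\operatorname{int}T$ and $z=y+\mathrm i\varepsilon e$ with $\varepsilon>0$. All zeros of $s\mapsto Q(z+sw)$ have negative imaginary part. Its logarithmic derivative at $0$, which is $\partial_wQ(z)/Q(z)$, therefore has negative imaginary part. Now $Q(z)=\mathrm i\varepsilon\,\partial_eQ(y)+O(\varepsilon^2)$. Multiplying by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (2.15) for $w\in\operatorname{int}T$, and continuity gives it for $w\in T$.

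Every irreducible factor $R$ of $Q$ is homogeneous with $R(e)\ne0$, so $\partial_eR\ne0$ by Euler's identity. As $Q$ is square-free, $Q$ and $\partial_eQ$ are coprime. Thus

$$N'=N\cup\{Q=\partial_eQ=0\}$$

has dimension at most $d-2$, and the line $x+\mathbb Re$ misses $N'$ for a dense set of $x\in\mathbb E$.

For such an $x$, the polynomial $t\mapsto Q(x+te)$ has $r-1$ real simple zeros $t_j$. With $y_j=x+t_je$, partial fractions give

$$\frac{P(x+te)}{Q(x+te)}=\frac{P(e)}{Q(e)}\,t+\beta-\sum_{j=1}^{r-1}\frac{\rho_j}{t-t_j},\qquad\rho_j=-\frac{P(y_j)}{\partial_eQ(y_j)},$$

where $\beta$ is real. By (2.13) and (2.15), every $\rho_j$ is nonnegative. Setting $t=\mathrm i$, we obtain

$$\operatorname{Im}\frac{P(x+\mathrm ie)}{Q(x+\mathrm ie)}=\frac{P(e)}{Q(e)}+\sum_{j=1}^{r-1}\frac{\rho_j}{1+t_j^2}\ \ge\ \frac{P(e)}{Q(e)}>0.$$

The denominator $Q(x+\mathrm ie)$ never vanishes, so this lower bound extends by continuity to all $x\in\mathbb E$. Hence $P(x+\mathrm ie)\ne0$. □

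The *rank* of a vector $q$ with respect to a hyperbolic polynomial $P$ is the degree of $t\mapsto P(e+tq)$. It is the same for all $e$ in the interior of the hyperbolicity cone [19]. A regular hyperbolicity cone is *rank-one generated* if, for some hyperbolic polynomial defining it, all of its extreme vectors have rank one [14]. That polynomial is then affine along every extreme vector.

We can now state the main result.

**Theorem 9.** *For a regular cone $K$ and a positive integer $r$, the following are equivalent.*

1. *$\vartheta(K)=\kappa(K)=r$.*
2. *$K$ belongs to a rank-one pair $(K,P)$ of degree $r$.*
3. *$K$ is a rank-one generated hyperbolicity cone with respect to a polynomial $P$ of degree $r$.*

*In this case $-\log P$ is an optimal barrier for $K$, and it is the only one up to an additive constant.*

*Proof.* Lemma 4 shows that (1) implies (2). If (2) holds, then $K$ is the hyperbolicity cone of $P$ by Theorem 8. For an extreme vector $q$ and $e\in\operatorname{int}K$, the function $t\mapsto P(e+tq)$ is affine, is positive at $0$, and vanishes at $-a_q(e)$. So $q$ has rank one, and (3) holds.

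If (3) holds, then $-\log P$ is an $r$-barrier, so $\vartheta(K)\le r$. By (2.6), $P$ vanishes at every sum of fewer than $r$ extreme vectors, so $\kappa(K)\ge r$. Now (2.5) gives (1). The uniqueness follows from Lemma 4. □

### 2.4. Application to Symmetric Cones

If $F$ is a logarithmically homogeneous $\nu$-barrier for $K$, then its conjugate

$$F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$$

is one for $K^*$. Moreover $-F'$ maps $\operatorname{int}K$ onto $\operatorname{int}K^*$, and

$$F_*''(-F'(x))=F''(x)^{-1},\qquad F'''(x)[x]=-2F''(x); \tag{2.16}$$

see [16, Sections 2.3 and 2.4]. The last part of the next proof follows a line of argument familiar from self-scaled barriers and barriers with negative curvature [17, 18].

**Theorem 10.** *For a regular cone $K$, the following are equivalent.*

1. *$K$ is symmetric.*
2. *$\vartheta(K)=\kappa(K)=\kappa(K^*)$.*
3. *Both $K$ and $K^*$ are rank-one generated hyperbolicity cones.*

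*Proof.* A symmetric cone is the hyperbolicity cone of the determinant of a Euclidean Jordan algebra. Its extreme vectors are the positive multiples of primitive idempotents, which have rank one [4, Chapters III and IV]. So (1) implies (2), by Theorem 9 and self-duality.

Suppose that (2) holds with common value $r$. By Theorem 9, $K$ is rank-one generated and has a logarithmically homogeneous $r$-barrier. Its conjugate shows that $\vartheta(K^*)\le r=\kappa(K^*)$. By (2.5), Theorem 9 applies to $K^*$ as well, and (3) follows.

Suppose that (3) holds, with polynomials $P$ and $P_*$. Conjugating $-\log P$ and $-\log P_*$ shows that $\vartheta(K)=\vartheta(K^*)$. Thus $F=-\log P$ and its conjugate $F_*$ are both optimal, and both satisfy (2.7) on their respective cones.

Let $p$ be an extreme vector of $K$, and let $q\in K$. Since $a_p(x+tq)$ is nondecreasing in $t$, (2.7) gives

$$F''(x)[p,q]=\partial_q(-1/a_p)(x)\ge0.$$

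Hence $F''(x)K\subseteq K^*$. Likewise $F_*''(s)K^*\subseteq K$. By (2.16),

$$F''(x)K=K^*\quad\text{for all }x\in\operatorname{int}K.$$

Fix any $e\in\operatorname{int}K$. Then $K$ is self-dual for the inner product $F''(e)$, and each $g_x=F''(e)^{-1}F''(x)$ is an automorphism of $K$. The map $x\mapsto g_xe$ fixes $e$, and by (2.16) its derivative at $e$ is $-2I$. So the orbit of $e$ under the automorphism group contains a neighborhood of $e$. All orbits in the connected set $\operatorname{int}K$ are therefore open, and there is only one. This proves (1). □

For a homogeneous cone of rank $r$, all interior points need the same number of extreme vectors, and boundary points need at most $r-1$. Its usual Carathéodory number, defined as a maximum over the cone, therefore equals $r$ exactly when $\kappa(K)=r$. So Theorem 10 contains the self-duality criterion of [3].

The following examples show that the natural weakenings of condition (2) are insufficient.

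**Example 11.**

(a) The cone $\{x_0\ge(x_1^4+x_2^4)^{1/4}\}$ and its dual have $\kappa=\ell=2$, like a second-order cone. Yet the cone is not symmetric, and $x_0^4-x_1^4-x_2^4$ is not hyperbolic. Thus $\vartheta$ cannot be replaced by $\ell$.

(b) The cone of positive semidefinite $3\times3$ Hankel matrices is rank-one generated, so $\vartheta=\kappa=3$. Its dual is the cone of nonnegative binary quartics, which has $\kappa=2$ because $u^4+v^4$ is interior. Thus the condition on $K^*$ cannot be dropped.

(c) The cone over a square has $\vartheta=3$, by Lemma 1 and the bound $\vartheta\le d$ of [10]. Generic interior points of this cone and of its dual need three extreme vectors, but the cone is not symmetric. Thus the minimum in the definition of $\kappa$ cannot be replaced by a maximum.

## 3. Uniqueness of Optimal Barriers

### 3.1. Frames

A homogeneous cone need not attain (CB), so Theorem 9 does not yet answer the first question of the introduction. For uniqueness, however, one decomposition of each interior point is enough.

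An *$r$-frame* at $x\in\operatorname{int}K$ consists of $p_1,\dots,p_r\in K$ and $s_1,\dots,s_r\in K^*$ such that

$$x=p_1+\dots+p_r,\qquad\langle s_i,p_j\rangle=\delta_{ij}.$$

The next lemma is the case of equality in the lower bound of [15, Theorem 4.3.1].

**Lemma 12.** *Suppose that a regular cone $K$ has an $r$-frame at $x$, and let $F$ be a $\nu$-barrier for $K$. Then $\nu\ge r$. If $\nu=r$, then $-F'(x)=s_1+\dots+s_r$.*

*Proof.* Let $\|\cdot\|_x^*$ be the norm dual to $\|\cdot\|_x$. By (2.1), $\|s_i\|_x^*\le\langle s_i,x\rangle=1$. With (2.2) this gives

$$1=\langle s_i,p_i\rangle\le\|s_i\|_x^*\,\|p_i\|_x\le\|p_i\|_x\le-F'(x)p_i.$$

Summing over $i$ and using (2.3) yields $r\le-F'(x)x\le\nu$.

If $\nu=r$, then all of these inequalities are equalities. The case of equality in the Cauchy–Schwarz inequality gives $s_i=F''(x)p_i$. Hence $F''(x)x=\sum_is_i$ and $\|x\|_x^2=r$. Since $-F'(x)x=r$ and $\|F'(x)\|_x^*\le\sqrt r$, a second application of the equality case gives $-F'(x)=F''(x)x$. □

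**Theorem 13.** *Let $K$ be a finite product of regular cones, each of which is homogeneous, a rank-one generated hyperbolicity cone, or the dual of a rank-one generated hyperbolicity cone. Then $K$ has an optimal barrier, and it is unique up to an additive constant.*

*Proof.* By Lemma 12, it suffices to find an integer $r$ such that $K$ has an $r$-barrier and an $r$-frame at every interior point. This property passes to products, by adding the barriers and joining the frames. So we may consider a single factor.

Let $K$ be homogeneous of rank $r$. It has an $r$-barrier [8]. In Vinberg's description [21], $\operatorname{int}K$ consists of the products $tt^*$, where $t$ is a triangular element with positive diagonal in a $T$-algebra of rank $r$. The diagonal idempotents $e_1,\dots,e_r$ lie in $K$, their sum is interior, and the $r$ diagonal coordinates are nonnegative on $K$. They form an $r$-frame at $e_1+\dots+e_r$. Automorphisms carry this frame to every interior point.

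Let $K$ be rank-one generated with respect to $P$ of degree $r$, and let $F=-\log P$. Decompose $x\in\operatorname{int}K$ as in (2.8). Choose $s_i\in K^*$ with $\langle s_i,x-p_i\rangle=0$ and $\langle s_i,x\rangle=1$. Then $\langle s_i,p_j\rangle=\delta_{ij}$, so this is an $r$-frame at $x$.

By Lemma 12, the same vectors with their roles exchanged form an $r$-frame of $K^*$ at $-F'(x)$. These points cover $\operatorname{int}K^*$, and $F_*$ is an $r$-barrier for $K^*$. This settles the last case. □

### 3.2. Application to Central Paths

Let $K$ be a homogeneous cone, let $\hat x\in\operatorname{int}K$ and $\hat s\in\operatorname{int}K^*$, and let $\mathcal L\subseteq\mathbb E$ be a subspace. Consider the strictly feasible problems

$$\inf\{\langle\hat s,x\rangle:x\in(\hat x+\mathcal L)\cap K\}\quad\text{and}\quad\inf\{\langle s,\hat x\rangle:s\in(\hat s+\mathcal L^\perp)\cap K^*\}. \tag{3.1}$$

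The central path of a barrier $F$ consists of the feasible pairs with $s(\mu)=-\mu F'(x(\mu))$ for $\mu>0$.

Chua [2, Theorem 12] proved the following for the barrier of Güler and Tunçel. If (3.1) has strictly complementary solutions, then the central path converges as $\mu\downarrow0$ and extends analytically to $\mu=0$. By Theorem 13, every optimal barrier has the same gradient as that one, and hence the same central path.

**Corollary 14.** *Suppose that $K$ is homogeneous and that (3.1) has strictly complementary solutions in the sense of [2]. Then the central path of every optimal barrier for $K$ extends analytically to $\mu=0$. In particular,*

$$|x(\mu)-x(0)|+|s(\mu)-s(0)|=O(\mu).$$

An arbitrarily small increase in the parameter can destroy even convergence.

**Example 15.** On $K=\mathbb R^3_+$, fix $\varepsilon>0$ and let

$$F(x)=-(1+\varepsilon)\sum_{i=1}^3\log x_i+\delta\sin\theta,\qquad\theta=\log(x_1/x_3).$$

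With $\eta^2=\sum_i(h_i/x_i)^2$ and an absolute constant $C$, we have

$$F''(x)[h,h]\ge(1+\varepsilon-C\delta)\eta^2,\qquad|F'''(x)[h,h,h]|\le(2+2\varepsilon+C\delta)\eta^3.$$

For small $\delta>0$, the function $F$ is therefore self-concordant. It is logarithmically homogeneous, and so it is a $3(1+\varepsilon)$-barrier.

The linear program $\min\{x_3:x_1+x_2=1,\ x\ge0\}$ and its dual are strictly feasible and have strictly complementary solutions. The central path of $F$ satisfies

$$\frac{x_1}{x_2}=1-\frac{\delta\cos\theta}{1+\varepsilon},\qquad x_3=\mu\,(1+\varepsilon+\delta\cos\theta).$$

As $\mu\downarrow0$, we have $x_3\to0$ while $x_1$ stays away from zero. So $\theta$ tends continuously to infinity, and $x_1/x_2$ has no limit.

## 4. Conclusion

We have obtained two groups of results.

The first concerns the bound $\vartheta(K)\ge\kappa(K)$ for an arbitrary regular cone.

1. Equality holds exactly for the rank-one generated hyperbolicity cones.
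2. The equalities $\vartheta(K)=\kappa(K)=\kappa(K^*)$ hold exactly for the symmetric cones.

The second concerns the barriers themselves. The optimal barrier is unique, up to a constant, for homogeneous cones, for rank-one generated hyperbolicity cones, and for their duals. For a homogeneous cone, the central path of an optimal barrier is therefore determined by the problem alone, and by [2] it is analytic under strict complementarity.

Two questions remain open. Each cone in Theorem 13 has a $\vartheta(K)$-frame at every interior point, and we do not know whether every regular cone with this property is semialgebraic. We also do not know whether every cone in Theorem 9 is a linear section of a positive semidefinite cone, as every homogeneous cone is.
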